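# Prediction Horizons for Control Barrier Functions of a Bicycle Among $N$ Obstacles: Sharp Orders Under a Steering Reserve

Claude

*Autonomous unpublished manuscript*

***Abstract*—The finite-horizon Control Barrier Function (CBF) of Wiltz, Tan and Dimarogonas has a safe set that grows with the prediction horizon. We ask how long the horizon must be before nothing is lost, for a kinematic bicycle among $N$ obstacles in a fixed bounded region. The benchmark is everything that can be certified with an unlimited horizon and a fixed, arbitrarily small steering reserve. If the constraint acts on a point ahead of the rear axle and the obstacles are discs, a horizon of order $\sqrt N$ suffices. If it acts on the rear axle (Dubins car), order $N$ suffices for arbitrary convex obstacles. Neither bound depends on the gaps between the obstacles. If a clearance $\varepsilon$ may be lost, the orders become $\min\{\sqrt N,\varepsilon^{-1}\}$ and $\min\{N,\varepsilon^{-3/2}\}$. In a sufficiently large region, all these orders are attained by equal discs. For the Dubins car, we also show that the reserve cannot be dropped.**

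## I. Introduction

Wiltz, Tan and Dimarogonas [1] construct a CBF for a state constraint $h\ge0$ from the value

$$H_T(\xi)=\max\ \min_{t\in[0,T]}h(\xi(t)).\tag{1}$$

The maximum is taken over the trajectories from $\xi$ that visit a known set $\mathcal F$ within time $T$. Their running example is a kinematic bicycle, simulated with one and with three circular obstacles. They require $T$ to be at least the time needed to reach $\mathcal F$ *when the obstacles are ignored*. In a bounded region, this time is bounded however many obstacles there are. Such a horizon may, however, discard states whose way to $\mathcal F$ is long. We therefore ask: *how must the horizon grow with the number of obstacles if no state is to be lost?*

The safe set $\mathcal S_T=\{H_T\ge0\}$ is known to be monotone in $T$, see [1, Prop. 6] and, for a later variant, [2, Prop. 9]. These results do not say when the growth stops. The related Hamilton–Jacobi construction [3] yields the maximal safe set in the limit $T\to\infty$.

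The question also concerns the length of curvature-bounded paths. Their existence among polygons is decidable [4]. The algorithm in [5] finds one in time polynomial in the input size and in the number of pieces of the simplest path, and Backer [6] notes that no bound on this complexity is known in general environments. Approximation algorithms [7], [8] consider robust paths and depend on a precision parameter. We know of no earlier bound on the required length in terms of the number of obstacles alone.

In this paper, we compare $H_T$ with the best value attainable at any horizon by paths that keep a fixed steering reserve. For $N$ possibly overlapping obstacles in a fixed, sufficiently large region, the worst-case horizon has the following order.

| Constrained point | Obstacles | No loss | Loss of clearance $\le\varepsilon$ |
|---|---|---|---|
| ahead of the rear axle, as in [1] | discs | $\sqrt N$ | $\min\{\sqrt N,\varepsilon^{-1}\}$ |
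| on the rear axle | discs, or any convex sets | $N$ | $\min\{N,\varepsilon^{-3/2}\}$ |

The second row is the less expected one. A path that keeps clearance $\varepsilon$ has room for only about $1/\varepsilon$ disjoint laps. Yet a Dubins car can be forced to drive $\varepsilon^{-3/2}$ laps, which cross each other, because its heading remembers which lap it is on.

Several tools are borrowed. Cells of size $\lambda\times\lambda^2$ appear in the Dubins traveling salesperson problem [9]. Our counting argument uses a variant of Ruppert's local feature size [10] and nested nets as in [11]. The worst-case scene builds on Elekes' grid for point–line incidences [12].

Sec. II introduces the model. Sec. III proves the upper bounds, and Sec. IV relates them to Model Predictive Control (MPC). Sec. V constructs the worst cases, and Sec. VI concludes.

*Notation:* We write $e(\psi)=(\cos\psi,\sin\psi)$ and $e^\perp(\psi)=e(\psi+\pi/2)$. The closed disc of radius $D$ about the origin is $B_D$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the parameters $a,\kappa,\delta,D$ introduced below, but never on $N$, $\varepsilon$ or the scene.

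## II. Preliminaries

### A. Vehicle and Obstacles

Let $p$ be the point on the vehicle's axis at distance $a\ge0$ ahead of the rear axle, and let $\psi$ be the heading. We choose units in which the maximal speed and the minimal turning radius of $p$ are both $1$. Then $a<1$. In the arc length of $p$, the bicycle model of [1] reads

$$p'=e(\psi+\beta),\qquad \psi'=u,\qquad \beta=\arcsin(au),\qquad |u|\le1.\tag{2}$$

In [1], $p$ is the center of mass and $a$ is half the wheelbase. For $a=0$, (2) is the Dubins car. A solution $\xi=(p,\psi)$ is called a *path*, and a *$\kappa$-path* if $|u|\le\kappa$.

A *scene* consists of $N\ge1$ compact convex obstacles in $B_D$, and $h(p)$ is the minimum of the signed distances to them. Thus $h$ is $1$-Lipschitz. Each set $\{h<c\}$ is a union of at most $N$ bounded open convex sets, which are discs if the obstacles are.

### B. The Finite-Horizon Value

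As in [1, Ex. 1], we fix $\delta>0$ and take $\mathcal F=\{h\ge\delta+2\}$. From a state in $\mathcal F$, the vehicle can circle forever with $h\ge\delta$. Every state with $p$ outside $B_{D'}$, $D'=D+\delta+2$, belongs to $\mathcal F$. Define

$$W_T^\kappa(\xi)=\sup_\gamma\ \min\{\delta,\ \min_\gamma h\},\qquad W_\infty^\kappa=\sup_TW_T^\kappa ,$$

where $\gamma$ ranges over the $\kappa$-paths of length at most $T$ from $\xi$ to $\mathcal F$, and $\sup\emptyset=-\infty$. We abbreviate $W_T=W_T^1$.

Driving at full speed and then circling shows that $W_T=\min\{H_T,\delta\}$ wherever (1) is defined. Hence $\mathcal S_T=\{W_T\ge0\}$.

## III. Sufficient Horizons

### A. Problem Setting

Fix $\kappa\in(0,1)$. We call $1-\kappa$ the *steering reserve*.

**Assumption 1.** One of the following holds:

- A1.1: $a>0$ and the obstacles are discs;
- A1.2: $a=0$ and the obstacles are convex.

**Definition 1.** For $\varepsilon\in[0,1]$, let $T^*(N,\varepsilon)$ be the infimum of all $T$ such that, in every scene with at most $N$ obstacles that satisfies Ass. 1,

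$$W_T\ge W_\infty^\kappa-\varepsilon\qquad\text{on }\{h\ge0\}.$$

With $0^{-1}=\infty$, we put

$$M^*=\begin{cases}\min\{\sqrt N,\varepsilon^{-1}\}&\text{if }a>0,\\ \min\{N,\varepsilon^{-3/2}\}&\text{if }a=0.\end{cases}$$

Our aim is to show that $T^*\asymp M^*$.

### B. Changing Between Paths

A long path passes many times through the same small region in nearly the same direction. We show that the vehicle can then change between two of these passes.

Let $I$ be a compact interval, $I'$ its middle third, and $c$ a level. Consider functions $y_1,\dots,y_M:I\to[-1,1]$ whose graphs lie in $\{h\ge c\}$. A *splice* from $y_i$ to $y_j$ is a function on $I$ with graph in $\{h\ge c-\varepsilon\}$ that equals $y_i$ near the left end of $I$ and $y_j$ near the right end. In the next two propositions, constants depend only on $|I|$ and on the stated derivative bounds.

**Proposition 1.** Let the obstacles be discs, let the $y_i$ be $\Lambda'$-Lipschitz, and let $\Lambda>\Lambda'$. If $M\ge C\min\{\sqrt N,\varepsilon^{-1}\}$, then some pair $i\ne j$ has $\Lambda$-Lipschitz splices in both directions.

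*Proof.* Put $\sigma=\Lambda-\Lambda'$. Suppose that two graphs have a small vertical gap $d$ at some $x_0\in I'$. Leave either of them at $x_0$ along a segment of slope $\pm\Lambda$ toward the other. This segment meets the other graph within horizontal distance $d/\sigma$. Until then, it stays between the graphs and within $2\Lambda d/\sigma$ of the first one. Some pair has $d\le2/(M-1)$, which settles the case $M\ge C/\varepsilon$.

Now suppose that $M$ is large and that no pair has both splices. Then the graphs are disjoint over $I'$, say $y_1<\dots<y_M$ there. Put $\lambda=4/(\sigma(M-1))$ and place $\gtrsim M$ consecutive intervals $[x_k,x_k+\lambda]$ in $I'$. At each $x_k$, at least half of the gaps $y_{i+1}-y_i$ are at most $\sigma\lambda$. For each of these $\gtrsim M^2$ pairs $(k,i)$, one of the two segments meets a disc $G$ of $\{h<c\}$, at some abscissa $x\in[x_k,x_k+\lambda]$.

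The graph of $y_i$ passes below $G$, and that of $y_{i+1}$ passes above it. Let $R$ be the radius of $G$. If $R\ge2\lambda$, move from $x$ by $\lambda$ toward the abscissa of the center. There, the vertical section of $G$ has length at least $2\sqrt{R\lambda}$, while the gap is at most $5\Lambda\lambda$. Hence $R\lesssim\lambda$ in every case. So $G$ determines $i$ and is compatible with only boundedly many $k$. It follows that $M^2\lesssim N$. ∎

**Proposition 2.** Let the obstacles be convex. Let the $y_i$ be of class $C^{1,1}$ with $|y_i'|\le1$ and $|y_i''|\le1-\sigma$, where $\sigma\in(0,1)$. If $M\ge C\min\{N,\varepsilon^{-3/2}\}$, then some pair $i\ne j$ has $C^{1,1}$ splices with $|y''|\le1$ in both directions.

*Proof.* The *jet* of a function at $x$ is the pair $z=(y,v)$ of its value and slope. We equip jets with the metric $\max\{|y-\tilde y|^{1/2},|v-\tilde v|\}$. A ball of radius $t$ then has area $4t^3$. Put $\lambda_0=\min\{1,|I|/4\}$.

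*Step 1: Classes.* Let $x\in I'$ and $\lambda\le\lambda_0$, and let $J$ be $[x,x+\lambda]$ or $[x-\lambda,x]$. The graphs whose jets at $x$ are within $\lambda$ of $z=(y,v)$ satisfy

$$|y_i(x+t)-y-vt|\le3\lambda^2\qquad\text{for }x+t\in J.\tag{3}$$

The rescaled functions $(y_i(x\pm\lambda t)-y\mp v\lambda t)/\lambda^2$ are uniformly bounded in $C^{1,1}[0,1]$. By Arzelà–Ascoli, these graphs fall into at most $K=K(\sigma)$ classes, within each of which

$$|y_i-y_j|\le\sigma\lambda^2/8,\qquad|y_i'-y_j'|\le\sigma\lambda/8\qquad\text{on }J.$$

Let $\chi$ be a $C^{1,1}$ function that rises from $0$ to $1$ on $J$, with $|\chi'|\le2/\lambda$ and $|\chi''|\le4/\lambda^2$. Within a class, the function $y_i+\chi\,(y_j-y_i)$ has second derivative at most $(1-\sigma)+\sigma/2+\sigma/2=1$ in modulus, and it lies between $y_i$ and $y_j$.

For $\lambda=\min\{\sqrt\varepsilon,\lambda_0\}$, this function is a splice, and $\lesssim\varepsilon^{-3/2}$ balls of radius $\lambda$ cover all jets. This settles the case $M\ge C\varepsilon^{-3/2}$. From now on, we suppose that no pair has both splices, and we show that $M\lesssim N$.

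*Step 2: A local scale.* For each nonempty convex set $G$ making up $\{h<c\}$, choose a leftmost and a rightmost point of its closure. We call the line through them the *axis* of $G$. Let $P$ be the set of these at most $2N$ points, and let $x\in I'$ not be an abscissa of $P$. For $z=(y,v)$ and $q\in P$, put

$$d_z(q)=\max\{|x_q-x|,\ |y_q-y-v(x_q-x)|^{1/2}\}.$$

Let $d^-$ and $d^+$ be the minima of $d_z$ over the points of $P$ to the left and to the right of $x$, with $\min\emptyset=\infty$. Define

$$\rho_x(z)=\min\{\lambda_0,\ \max\{d^-,d^+\}\}>0 .$$

Changing $z$ by $t$ changes $d_z(q)^2$ into at most $d_z(q)^2+t\,d_z(q)+t^2$. Hence $\rho_x$ is $1$-Lipschitz.

Let $n_x(z)$ be the number of sets $G$ whose axis has its jet at $x$ within $\rho_x(z)/2$ of $z$. We claim that

$$\#\{i:\text{the jet of }y_i\text{ at }x\text{ is within }\rho_x(z)/10\text{ of }z\}\le K\,(1+n_x(z)).\tag{4}$$

Take $\lambda=\rho_x(z)/10$, and take $J$ on a side of $x$ on which all points of $P$ have $d_z\ge10\lambda$. By (3), no point of $P$ over $J$ lies between two of the graphs counted in (4).

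For any two graphs in one class, some $G$ meets the region between them over $J$, since otherwise Step 1 gives both splices. By connectedness, one graph passes above $G$ and the other below it. As neither chosen point of $G$ lies between them over $J$, the projection of $G$ contains $J$. By convexity, the axis of $G$ lies between the two graphs over $J$. By (3), its jet at $x$ is within $4\lambda$ of $z$.

Thus the graphs in one class are pairwise separated, at the abscissa $x$, by vertical sections of at most $n_x(z)$ sets. So a class has at most $1+n_x(z)$ members, and (4) follows.

*Step 3: Integration over jets.* We integrate (4) against $\rho_x(z)^{-3}dz$ over $[-2,2]^2$.

Let $z_i$ be the jet of $y_i$. On the ball of radius $\rho_x(z_i)/11$ about $z_i$, the index $i$ is counted in (4), and $\rho_x\le\frac{12}{11}\rho_x(z_i)$. So each graph contributes at least $4/12^3$.

An axis with jet $w$ is counted only at points $z$ within $\rho_x(w)$ of $w$, and there $\rho_x(z)\ge\frac23\rho_x(w)$. So each axis contributes at most $14$. Consequently,

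$$M\lesssim N+\int_{[-2,2]^2}\rho_x(y,v)^{-3}\,dy\,dv .$$

We average over $x\in I'$. It remains to prove, for each fixed $v$, that

$$\int_{I'}\int_{-2}^2\rho_x(y,v)^{-3}\,dy\,dx\lesssim N.\tag{5}$$

*Step 4: Proof of (5).* After a shear, we may assume $v=0$. Then $d_z(q)$ is the distance from $(x,y)$ to $q$ in the metric $\max\{|\Delta x|,|\Delta y|^{1/2}\}$. Put $\lambda_k=2^{-k}\lambda_0$. Let $E_k$ be the set of points $(x,y)$ that have a point of $P$ within $\lambda_k$ on each side. Then

$$\rho_x^{-3}\le\lambda_0^{-3}+8\sum_{k\ge0}\lambda_k^{-3}\mathbf 1_{E_k}.$$

Choose nested sets $P_0\subseteq P_1\subseteq\dots\subseteq P$, where $P_k$ is maximal with pairwise distances greater than $\lambda_k$. Put $r_q=\lambda_k$ if $q$ first appears in $P_k$. If $k\ge1$, give $q$ a parent in $P_{k-1}$ within distance $2r_q$.

Let $(x,y)\in E_k$. From each of its two nearby points of $P$, follow parents until $P_k$ is reached. Both chains stay within $3\lambda_k$ of $(x,y)$. There are two cases.

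- A step from some $q$ to its parent crosses the abscissa $x$. Then $r_q\le\lambda_k$ and $|x-x_q|\le2r_q$.
- The chains end in distinct points of $P_k$, at distance at most $6\lambda_k$. Then one of these points, $q$, has $\lambda_k\le r_q\le4\lambda_k$.

In both cases, $r_q\le4\lambda_k$, $|x-x_q|\le3r_q$ and $|y-y_q|\le9\lambda_k^2$. Therefore

$$\sum_k\lambda_k^{-3}|E_k|\le108\sum_{q\in P}\ \sum_{k:\,\lambda_k\ge r_q/4}\frac{r_q}{\lambda_k}\le864\,|P| .$$

This proves (5). ∎

### C. Time Horizon

Let $\gamma=(p,\psi)$ be a $\kappa$-path in $B_{D'}$ with $h\ge c$. We call a path *safe* if it satisfies $h\ge c-\varepsilon$. For $a=0$, put $U(s)=\{\gamma(s)\}$.

For $a>0$, a splice leaves a heading error, for which we make room as follows. Put

$$\beta_\kappa=\arcsin(a\kappa),\qquad\beta_1=\arcsin a,\qquad\theta=(\beta_1-\beta_\kappa)/5,$$

and let $U(s)$ consist of the states $(p(s),\tilde\psi)$ with $|\tilde\psi-\psi(s)|\le\theta$.

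By (2), the vehicle can trace a curve with direction angle $\varphi$ as long as the solution of $\tilde\psi'=\sin(\varphi-\tilde\psi)/a$ satisfies $|\varphi-\tilde\psi|\le\beta_1$. If it traces $p$ itself, the error $d=\tilde\psi-\psi$ obeys $d'=(\sin(\beta-d)-\sin\beta)/a$. An error of at most $5\theta$ is therefore admissible, and it decays exponentially at rate at least $\cos\beta_1/a$. In particular, for all $a\ge0$ and $s\le t$, tracing $p$ leads from $U(s)$ into $U(t)$.

**Proposition 3.** Let Ass. 1 hold. There are constants $b,\ell,C>0$ with the following property. Write $s\to t$ if from every state in $U(s)$ a safe path with length in $[b,3\ell]$ ends in $U(t)$. Then $s\to s+\ell$ whenever $[s,s+\ell]$ lies in the domain of $\gamma$. Among any $M\ge CM^*$ such times $s_i$, there are $i\ne j$ with

$$s_i\to s_j+\ell\qquad\text{and}\qquad s_j\to s_i+\ell .$$

*Proof.* The first claim holds by tracing $p$, since $\ell\ge b$ below. For the second, fix a small $b$ and put $I=[b,2b]$. By compactness of $B_{D'}\times S^1$, a fixed fraction of the states $\gamma(s_i)$ satisfies $|x|,|y|,|\psi|\le b$ in one system of Cartesian coordinates. We keep only these.

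*Case $a=0$.* Put $\ell=6b$ and $\sigma=(1-\kappa)/2$. For small $b$, each piece $\gamma|_{[s_i,s_i+\ell]}$ crosses $I$ as a graph with $|y|,|y'|\le1$ and $|y''|\le\kappa/\cos^3(7b)\le1-\sigma$. Prop. 2 gives splices, whose curvature is at most $1$. Piece $i$, the splice and the rest of piece $j$ together have length at most $3\ell$.

*Case $a>0$.* Put $\ell_1=3b/\cos\beta_1$, and choose $b$ so small that $b+\ell_1/a\le\theta$. Within length $\ell_1$, each piece crosses $I$ as a graph with $|y|\le1$ and slope at most $\tan(\beta_\kappa+\theta)$ in modulus. Apply Prop. 1 with $\Lambda=\tan(\beta_\kappa+2\theta)$. The resulting curve runs from $p(s_i)$ to the point of piece $j$ with $x=2b$, and it has length at most $\ell_1$.

When this curve is traced from a state in $U(s_i)$, the heading satisfies $|\tilde\psi|\le b+\theta+\ell_1/a\le2\theta$. Hence $|\varphi-\tilde\psi|\le\beta_\kappa+4\theta\le\beta_1$, and the curve is admissible. At its end, the heading error relative to piece $j$ is at most $3\theta$. With $\ell=\ell_1+a\ln3/\cos\beta_1$, tracing the rest of piece $j$ reduces the error to at most $\theta$.

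In both cases, the new path crosses $I$ and so has length at least $b$. The roles of $i$ and $j$ can be exchanged. ∎

**Theorem 4.** Let Ass. 1 hold and let $\kappa<1$. Then $T^*(N,\varepsilon)\lesssim M^*$.

*Proof.* Let $\gamma$ be a $\kappa$-path from $\xi\notin\mathcal F$ to $\mathcal F$ with $h\ge c$, where $c\le\delta$. We stop it at its first visit to $\mathcal F$, so that it lies in $B_{D'}$. Let $S$ be its length and put $n=\lfloor S/\ell\rfloor$.

On $\{0,\dots,n\}$, draw an edge from $i$ to $j$ if $i\ell\to j\ell$. Let $d(i)$ be the least number of edges leading from $i$ to $n$. Then $d(i)\le d(i+1)+1$ and $d(n)=0$. For $1\le k\le d(0)$, let $i_k$ be the last index with $d(i_k)\ge k$. Then $d(i_k)=k$ and $d(i_k+1)=k-1$.

Suppose that $d(0)\ge CM^*$. Prop. 3, applied to the times $i_k\ell$, gives $k>k'$ with an edge from $i_k$ to $i_{k'}+1$. Then $k\le1+(k'-1)$, a contradiction.

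So fewer than $CM^*$ edges lead from $\xi$ to $U(n\ell)$. From there, we trace $p$ to its end. The result is a safe path to $\mathcal F$ of length at most $3\ell CM^*+\ell$. ∎

*Remark 1.* For $\varepsilon=0$, the set $\mathcal S_T$ with $T\ge CM^*$ contains every state from which some $\kappa$-path with $h\ge0$ reaches $\mathcal F$. This includes paths through gaps of zero width. We neither use nor prove the Lipschitz continuity of $H_T$, which [1, Thm. 3] assumes in order to conclude that $H_T$ is a CBF.

## IV. Relation to MPC

Thm. 4 used a splice from an earlier pass to a later one. The opposite splice closes a loop. As a consequence, a sufficiently long MPC prediction that keeps the reserve certifies viability without any terminal constraint.

**Corollary 5.** Let Ass. 1 hold, let $\kappa<1$ and let $c\le\delta$. There is a constant $C$ such that, if a $\kappa$-path of length $CM^*$ from $\xi$ satisfies $h\ge c$, then an infinite path from $\xi$ satisfies $h\ge c-\varepsilon$.

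*Proof.* If the path visits $\mathcal F$, we circle from there on. Otherwise it stays in $B_{D'}$. Prop. 3, applied to the times $0,\ell,2\ell,\dots$, gives $i<j$ with $j\ell\to(i+1)\ell$. Together with the edges $k\ell\to(k+1)\ell$, this yields a cycle that is reachable from $0$. Each edge has length at least $b$, so repeating the cycle gives an infinite safe path. ∎

## V. Worst-Case Scenes

### A. Matching Lower Bounds

Both constructions start from a set of walls $\Sigma$ and an unbounded $\kappa$-path $\Gamma$ at distance at least $2\rho$ from $\Sigma$. The obstacles are the discs of radius $\rho$ centered at a maximal $\rho/2$-separated subset of $\Sigma$. Then $h\ge\rho$ on $\Gamma$ and $h\le-\rho/2$ on $\Sigma$.

Let $\xi_0$ be the initial state of $\Gamma$, and let $\rho\le\delta$. If every path from $\xi_0$ to $\mathcal F$ with $h>-\rho/2$ has length at least $T_0$, then

$$W_\infty^\kappa(\xi_0)\ge\rho\qquad\text{and}\qquad W_T(\xi_0)\le-\rho/2\quad\text{for }T<T_0.\tag{6}$$

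Below, $(R,\varphi)$ are polar coordinates, and $R_0$ is a large constant that depends only on $\kappa$. All scenes lie in $B_{R_0+7}$.

**Proposition 6.** Let $a>0$. For all large $n$, (6) holds in a scene of $\lesssim n^2$ equal discs, with $\rho=1/(8n)$ and $T_0=n$.

*Proof.* Put $w=n(R-R_0)-\varphi/(2\pi)$, which is defined modulo $1$. Let $\Sigma$ be the spiral $\{w\in\mathbb Z\}$ in the annulus $R_0\le R\le R_0+1$. Its length is $\lesssim n$, so there are $\lesssim n^2$ discs.

Let $\Gamma$ follow the spiral $w=1/2$ outward from $R=R_0+1/2$. Since $|\nabla w|\le2n$, its distance from $\Sigma$ is at least $2\rho$. Its curvature $k$ satisfies $|k|\le2/R_0\le\kappa$. Starting with $\beta=0$, the equation $\beta'=k-\sin\beta/a$ keeps $|\sin\beta|\le a\kappa$. Hence $\Gamma$ is a $\kappa$-path.

No point of the annulus belongs to $\mathcal F$. While a path that avoids $\Sigma$ stays in the annulus, its continuously lifted value of $w$ changes by less than $1$. To leave the annulus, it must therefore change $\varphi$ by at least $\pi(n-2)$. This takes length at least $n$. ∎

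**Proposition 7.** Let $a=0$. For all large $n$, (6) holds in a scene of $\lesssim n^3$ equal discs, with $\rho\asymp n^{-2}$ and $T_0=n^3$.

*Proof.* We construct a curve with about $n^3$ laps that crosses about $n$ radial gratings per lap. On each grating, distinct crossing points are well separated. Slits at these points then force the car to follow the curve.

*Step 1: A long integer cycle.* Define $f,g:\mathbb Z\to\{-1,0,1\}$ by

$$f(V)=\begin{cases}-1&V\le0,\\(-1)^V&1\le V\le2n,\\1&V>2n,\end{cases}\qquad g(X)=\begin{cases}1&X\in\{0,n\},\\-1&X\in\{n+1,n+2\},\\0&\text{otherwise.}\end{cases}$$

Starting from $(X_0,V_0)=(n,2n+1)$, iterate

$$X_{j+1}=X_j+f(V_j),\qquad V_{j+1}=V_j+g(X_{j+1}).$$

The orbit first descends through $(n+1,2n),(n+2,2n-1),\dots,(n+1,0)$ and steps to $(n,1)$. It then sweeps the rows $V=1,\dots,2n$ in alternating directions, with $n$ points in each, and returns to its start. Its period is $Q=2n^2+2n+2$. All points other than the start satisfy $0\le X\le n+2$ and $0\le V\le2n$.

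Put $(z_{4j},z_{4j+1},z_{4j+2},z_{4j+3})=(X_j,V_j,-X_j,-V_j)$. Then

$$z_{k+1}+z_{k-1}=\phi_k(z_k),\tag{7}$$

where $\phi_k(z)$ equals $g(z)$, $0$, $0$, $f(-z)$ for $k\equiv0,1,2,3\pmod 4$, respectively.

Let $Z_0(t)$ be the piecewise linear function with $Z_0(k)=z_k/n$. It has period $4Q$ and satisfies $|Z_0|\le3$ and $|Z_0'|\le6$. For $t\in[5/6,1]$ and $j\not\equiv0\pmod Q$,

$$Z_0(t)-Z_0(t+4j)\ge\frac{t-2(1-t)}n\ge\frac1{2n}.\tag{8}$$

*Step 2: Repeating the cycle $n$ times.* Let $K\ge4$ be an integer to be chosen later. Put $m=Kn$ and $\omega=1/(nm)$. Then $Z_0(t)\in\omega\mathbb Z$ for $t\in\mathbb Z/m$, and $n\omega\le1/(4n)$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ for $t\le5/6$ and $1$ for $t\ge11/12$. On $[0,t_*]$, where $t_*=4Qn+11/12$, define

$$Z(t)=Z_0(t)+\omega\sum_{i=0}^{n-1}\chi(t-4Qi)+8\chi(t-4Qn).$$

We call the intervals $4Qi+[5/6,11/12]$ *windows*. Let $t,t'\in\mathbb Z/m$ be distinct times with $t\equiv t'\pmod4$. We claim that $Z(t)$ and $Z(t')$ are equal or at least $\omega$ apart.

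- If neither time is in a window, both values lie in $\omega\mathbb Z$.
- If exactly one is, (8) shows that the values differ by at least $1/(4n)\ge\omega$.
- If both are, the two values of $Z_0$ agree, and the later value of $Z$ is larger by at least $\omega$.

*Step 3: Removing the corners.* Define $\Phi_k(y)=(\phi_k(z)-2z)/n$ for $y\in[z/n,(z+\frac12)/n]$ and $z\in\mathbb Z$, and interpolate linearly between these intervals. Then $\Phi_k$ is $8$-Lipschitz and $|\Phi_k(y)|\le2|y|+3$. At an integer $k$, the value $Z(k)$ lies in $[z_k/n,(z_k+\frac14)/n]$. By (7), $Z'$ therefore jumps there by exactly $\Phi_k(Z(k))$.

Fix a smooth cutoff $\chi_0:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1/12,1/12]$. For $|t-k|\le1/2$, put

$$G(t,y)=y-\frac{\chi_0(t-k)}4\int_{y-|t-k|}^{y+|t-k|}\Phi_k(w)\,dw,\qquad Y(t)=G(t,Z(t)).$$

At $t=k$, we have $\partial_yG=1$, and $\partial_tG$ jumps by $-\Phi_k(y)$. So $Y'$ is continuous. Between integers, the first derivatives of $G$ are Lipschitz on bounded $y$-ranges. Hence $Y$ is of class $C^{1,1}$, and $|Y|,|Y'|,|Y''|$ are bounded by an absolute constant, independent of $n$ and $K$.

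Moreover, $|Y|\le4$ before the last window. On the last window, $Y=Z$ increases to $Y(t_*)\ge8$, and $Y'(t_*)>0$.

The map $G$ is $4$-periodic in $t$, and $\partial_yG\ge2/3$. By Step 2, the values of $Y$ at times in $\mathbb Z/m$ that are congruent modulo $4$ are equal or at least $2\omega/3$ apart.

*Step 4: The scene.* Let $\Gamma$ be the curve $R=R_0+Y(t)$, $\varphi=\pi t/2$, continued after $t_*$ along its tangent. We choose $R_0$ so large that the curvature of $\Gamma$ is at most $\kappa$, and that up to $t_*$ its direction is within $1/10$ of the circumferential direction.

Put $\Delta=\pi R_0/m$ and $\rho=\Delta^2$. Fix $K\ge150\pi^2R_0^2$, so that $2\omega/3\ge100\rho$. Finally, let $n$ be large.

The *gratings* are the $4m$ radial segments $|R-R_0|\le6$, $\varphi\in\frac{\pi}{2m}\mathbb Z$. The *slits* are the points $P_j=\Gamma(j/m)$ with $0\le j/m\le t_*$. Distinct slits on one ray are at least $100\rho$ apart. Consecutive slits $P_j,P_{j+1}$ are at least $\Delta/4$ apart, and the arc of $\Gamma$ between them has length at most $\Delta$.

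Let $\Sigma$ consist of the grating points at distance at least $2\rho$ from $\Gamma$. As $\Gamma$ crosses the rays almost perpendicularly, every other grating point is within $3\rho$ of a slit on its ray. The number of discs is at most $4m(24/\rho+1)\lesssim n^3$.

*Step 5: The car is forced.* Let $\gamma$ be a path from $\xi_0$ to $\mathcal F$ with $h>-\rho/2$, extended by circling. It avoids $\Sigma$. We show by induction on $j\le4Qnm$ that $\gamma$ successively crosses the ray of $P_j$ at a point $\tilde P_j$ with $|\tilde P_j-P_j|\le3\rho$, and with a heading within $28\Delta$ of that of $\Gamma$ at $P_j$. This is clear for $j=0$.

Parametrize both curves by arc length $s$ from $\tilde P_j$ and $P_j$. For $s\le\Delta$, their distance is at most $3\rho+28\Delta s+s^2\le32\rho$. For $s\le2\Delta$, the heading of $\gamma$ is within $1/5$ of the normal to the next ray. So $\gamma$ crosses that ray, after a length between $\Delta/5$ and $2\Delta$, at a point $\tilde P_{j+1}$ within $40\rho$ of $P_{j+1}$.

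This point lies on a grating but not in $\Sigma$. It is therefore within $3\rho$ of a slit, and by the separation of the slits, this slit is $P_{j+1}$.

The chords $\tilde P_j\tilde P_{j+1}$ and $P_jP_{j+1}$ now differ by a vector of length at most $6\rho$. Their directions thus differ by at most $25\Delta$. The final heading of each arc differs from the direction of its chord by at most the length of the arc. Hence the two final headings differ by at most $28\Delta$, which completes the induction.

Throughout, $\gamma$ stays within $4\Delta$ of $\Sigma$, since the grating points at distance $50\rho$ from $P_j$ belong to $\Sigma$. So $\gamma$ does not meet $\mathcal F$ before it has covered the length $4Qnm\Delta/5\ge n^3$. ∎

**Theorem 8.** Let Ass. 1 hold, let $\kappa<1$, and let $D\ge D_0(\kappa):=R_0+7$. For all $N\ge1$ and $\varepsilon\in[0,1]$,

$$T^*(N,\varepsilon)\asymp\begin{cases}\min\{\sqrt N,\varepsilon^{-1}\}&\text{if }a>0,\\ \min\{N,\varepsilon^{-3/2}\}&\text{if }a=0.\end{cases}$$

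The lower bounds hold already for scenes of equal discs.

*Proof.* The upper bounds are Thm. 4. If $M^*$ exceeds a suitable constant, choose $n$ in Prop. 6 or 7 such that the scene has at most $N$ discs, $\rho\ge\varepsilon$ and $T_0\gtrsim M^*$. By (6), $W_T(\xi_0)<0\le W_\infty^\kappa(\xi_0)-\varepsilon$ for $T<T_0$.

If $M^*$ is bounded, take a single disc and a state on its boundary that heads outward. This state has distance more than $2$ from $\mathcal F$, so $T^*\ge2$. ∎

### B. The Role of the Reserve

Without a reserve, the number of obstacles does not bound the horizon of the Dubins car. The example below is a chain of unit arcs resting on obstacles. Such chains are familiar from exact path planning [4], [5], and we claim no priority for the mechanism.

**Proposition 9.** Let $a=0$ and let $D$ be large. There is a scene of finitely many discs in which $\mathcal S_T\ne\bigcup_{T'}\mathcal S_{T'}$ for every $T$.

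*Proof.* Each $\mathcal S_T$ is closed by Arzelà–Ascoli. It therefore suffices to find a state $\xi_0$ that lies in no $\mathcal S_T$ but is a limit of states in $\bigcup_T\mathcal S_T$.

*Step 1: The scene.* Let $\Gamma$ consist of unit arcs that alternately turn left by $\pi/4+2\pi/k$ and right by $\pi/4$. For large $k$, it is a simple closed gear-shaped curve with $2k$ arcs. Let $c_i$ be their centers, indexed periodically, and put $b_i=(c_{i+1}-c_i)/2$. Along arc $i$, the normal toward $c_i$ turns from $b_{i-1}$ to $-b_i$.

Let $g_i$ be the point at one third of arc $i$, and put $\nu_i=c_i-g_i$. Then

$$\nu_i=\alpha_ib_{i-1}-\alpha_i'b_i\qquad\text{with }\alpha_i>\alpha_i'>0.\tag{9}$$

Let arc $0$ turn right. An exit curve $E$ continues this arc by the angle $1/10$ and then runs straight to infinity. For large $k$, it does not meet $\Gamma$ again. Let $c_0+b^*$ be the midpoint of its circular part. Then $\nu_0$ is also a positive combination of $b_{-1}$ and $-b^*$.

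We choose small constants $\rho\gg\mu\gg w\gg\eta$ in this order, and we place the following obstacles:

- for each $i$, a disc of radius $\rho$ that touches $\Gamma$ at $g_i$ from the side of $c_i$;
- a *blocking disc* of radius $\rho$ with center $c_0+(1-\eta+\rho)b^*$;
- finitely many discs of radius $w/4$, centered on the set of points of $B_{D-1}$ at distance $w$ from $\Gamma\cup E$, whose interiors cover this set.

Let $\xi_0$ be the state of $\Gamma$ at $g_1$.

*Step 2: Turning circles.* The centers $c^\pm=p\pm e^\perp(\psi)$ of a path satisfy $(c^\pm)'=(1\mp u)e(\psi)$. If the heading varies by at most $\pi$ on $[s,t]$, then

$$|c^-(t)-c^+(s)|\ge2,\qquad\text{and hence}\qquad|p(t)-c^+(s)|\ge1.\tag{10}$$

To see this, split $[s,t]$ at a time of maximal heading $\psi^*$ and take the inner product with $-e^\perp(\psi^*)$. The change from $c^+$ to $c^-$ at that time contributes $2$. Both integrals are nonnegative, because $\sin(\psi^*-\psi)\ge0$. By reflection, (10) also holds with $c^+$ and $c^-$ exchanged.

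*Step 3: $\xi_0$ cannot reach $\mathcal F$.* A path from $\xi_0$ with $h\ge0$ stays within $w$ of $\Gamma\cup E$ while it is in $B_{D-1}$. For small $w$, Arzelà–Ascoli shows that each such piece of length $3$ is $\mu$-close, in position and heading, to a path contained in $\Gamma\cup E$. The path thus runs forward along $\Gamma$ unless it branches into $E$.

When it crosses the ray from $c_i$ through $g_i$, let $C_i=c_i+d_i$ be its turning center on the side of $c_i$. Then $|d_i|=O(\mu)$. The crossing point avoids the disc at $g_i$, so its distance from $c_i$ is at least $1$. This gives $d_i\cdot\nu_i\le0$.

We prove by induction that $|C_i-c_{i-1}|\ge2$. This holds for $i=1$, since $d_1=0$. For general $i$, it implies $d_i\cdot b_{i-1}\ge-|d_i|^2/4$. By (9),

$$\alpha_i'\,d_i\cdot b_i\ge\alpha_i|d_i\cdot b_{i-1}|+|d_i\cdot\nu_i|-\alpha_i|d_i|^2/2\gtrsim|d_i| .$$

As $C_{i+1}-C_i=2b_i+O(\mu)$, we obtain $(C_{i+1}-C_i)\cdot d_i\ge0$. With (10), it follows that $|C_{i+1}-c_i|\ge|C_{i+1}-C_i|\ge2$. This completes the induction.

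For $i\equiv0\pmod{2k}$, the same computation gives $d_i\cdot b^*\gtrsim|d_i|$. A path that branches into $E$ crosses the ray from $c_0$ in direction $b^*$ at a point $q=c_0+b^*+O(\mu)$. As before, $|q-c_0|\ge|q-C_i|\ge1$. Then $q$ is interior to the blocking disc, which is impossible. So the path stays near $\Gamma$, where $h<2$, and never reaches $\mathcal F$.

*Step 4: Nearby states can.* Consider unit circles with centers $c_i+d_i$ such that circle $i$ encloses and touches the disc at $g_i$, and consecutive circles touch externally. Put $\tau_i=d_i\cdot b_{i-1}$. To first order, the conditions read $d_i\cdot\nu_i=0$ and $\tau_{i+1}=d_i\cdot b_i$. By (9) and the implicit function theorem, a small $\tau_i$ determines the next circle, and

$$\tau_{i+1}=(\alpha_i/\alpha_i')\,\tau_i+O(\tau_i^2).$$

Start from an arbitrarily small $\tau_1<0$. Then $|\tau_i|$ grows geometrically, by a bounded factor per lap. For $i\equiv0\pmod{2k}$, the product $d_i\cdot b^*$ is to first order a fixed positive multiple of $\tau_i$. Hence at some such $i$, we have $d_i\cdot b^*\le-2\eta$ while $|d_i|=O(\eta)$. This circle misses the blocking disc.

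Follow the chain up to this circle, and then the translate $E+d_i$. Since $\eta\ll w$, this path satisfies $h\ge0$, and it reaches $\mathcal F$. Its initial state tends to $\xi_0$ as $\tau_1\to0$. ∎

*Remark 2.* The lower bounds of Thm. 8 hold a fortiori for $\kappa=1$, but we do not determine the order of $T^*$ for $\kappa=1$ and $\varepsilon>0$. Prop. 9 is proved only for $a=0$. The constants in Thm. 4 depend on the reserve and are not optimized. For $a=0$, they come from a compactness argument.

## VI. Conclusion

For a bicycle in a fixed bounded region, we bounded the horizon at which the construction of [1] recovers everything that can be certified with a fixed steering reserve. The bound depends on the scene only through the number of obstacles. It has order $\sqrt N$ for discs when the constrained point is ahead of the rear axle, and order $N$ for convex obstacles when the point is on the axle. Both orders are optimal in sufficiently large regions. The same horizons certify viability without a terminal constraint. The sharp dependence on the reserve remains open.
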